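# Mode Thresholds for Local Controllability of Multi-Modal Acoustic Manipulation in Ideal Rectangular Chambers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing the resonance modes of a microfluidic chamber can steer many suspended particles at once. This paper determines how many of the lowest modes are needed for local controllability of $n$ non-interacting particles of one material, placed independently and uniformly in an ideal $d$-dimensional rectangular chamber. If the particles avoid a wall layer of relative thickness $n^{-\kappa}$, with $0<\kappa<1/(d(d+1))$, the answer is $(1+o(1))dn$ with high probability. This meets the counting bound and is half of the number given by Wendel's theorem for unstructured fields. In one dimension, exactly $n+1$ modes suffice with high probability if and only if the layer is much thicker than $n^{-1/2}$. Without a layer, the number of modes per particle in one dimension converges in distribution to a non-constant limit. For $d\ge2$ and no layer, particles with dominant monopole scattering need $n^{d+o(1)}$ modes.

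**Keywords:** Acoustic manipulation, Local controllability, Mode mixing

## I. Introduction

Acoustic forces move cells and other small particles in Lab-on-Chip devices without contact. Experiments show that combining many resonance modes gives control over the paths of individual particles [3], [4], [5]. Since an actuator can excite only a limited number of modes, it is important to know how many are required.

The theory is much less developed. A dimension count shows that moving $n$ particles in every direction in $d$ dimensions takes at least $dn+1$ modes [3], [4]. Wu, Perticarari and Baasch [1] formalized this property as local controllability. They estimated by simulation the fraction $R(n,N)$ of locally controllable states under the first $N$ modes of a one-dimensional (1D) channel.

In [2], the same authors found that $R$ closely predicts the success rate of manipulation tasks. They proved $R(1,N)=1-1/N$ and proposed the heuristic $R\approx1-n/N$ for the ideal 1D channel. For noisy or randomly selected modes, their data follow Wendel's theorem [6], which has a threshold at $N=2dn$. They also suggested that, in one and two dimensions, $R$ stays constant when $N/n$ does. To our knowledge, no asymptotic law for $R$ with many particles has been proved for the actual modes of a chamber.

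The control-theoretic question is therefore whether the counting bound can be attained, and what prevents it when it cannot. The difficulty is that a mode cannot be played with negative energy. For unstructured fields, this restriction doubles the required number of modes. We show that in an ideal rectangular chamber its cost comes, asymptotically, only from the particles near the walls.

Our contributions concern non-interacting particles of one material, with independent uniform positions, driven by the lowest modes.

- **Away from the walls.** With a relative wall clearance $\delta=n^{-\kappa}$, $0<\kappa<1/(d(d+1))$, the required number of modes is $(1+o(1))dn$ with high probability (Theorem 1). In 1D it equals $n+1$ with high probability exactly when $\delta\sqrt n\to\infty$ (Theorem 2).
- **In the whole chamber.** In 1D we prove a scaling limit in $N/n$, and show that $1-R\sim n/N$ as $n/N\to0$ (Theorem 3). For $d\ge2$ and dominant monopole scattering, proportionality fails: the required number lies between the orders $(n/\log n)^d$ and $n^d$ (Theorem 4).

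*Notations:* $\mathrm I_d=\{1,\dots,d\}$, and $\operatorname{co}$ and $\operatorname{int}$ denote convex hull and interior. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. Positive constants $c,C$ may change from line to line. They depend only on the chamber, the material, and parameters declared fixed. We write $A\asymp B$ if $cB\le A\le CB$. "With high probability" means with probability tending to one.

## II. Modeling and Problem Formulation

### A. Acoustophoresis in a rectangular chamber

Consider a rigid chamber with sides $H_1,\dots,H_d$, normalized by $\max H_j=1$, and scale positions to $y\in[0,1]^d$. The modes are indexed by $u\in\mathbb Z_{\ge0}^d\setminus\{0\}$. Mode $u$ has pressure $p_u=\prod_j\cos(\pi u_jy_j)$ and frequency proportional to
$$\|u\|=\Big(\sum_ju_j^2/H_j^2\Big)^{1/2}\ge\max_j|u_j|.$$
We order the modes by frequency, breaking ties arbitrarily. The number of modes with $\|u\|\le K$ is a constant times $K^d$, up to $O(K^{d-1})$.

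The Gorkov potential [7] is proportional to $\alpha p_u^2-\beta|\nabla p_u|^2/(\pi\|u\|)^2$, with the gradient taken in physical coordinates. Here $\alpha$ is the monopole coefficient and $\beta$ is $3/2$ times the dipole coefficient. We assume nonzero contrast, $\alpha+\beta\ne0$, and put $\gamma=\beta/(\alpha+\beta)$. After expanding the squares and dropping constants, the potential becomes
$$U_u(y)=\sum_{\emptyset\ne S\subseteq\mathrm I_d}c_S(u)\prod_{j\in S}\cos(2\pi u_jy_j),\qquad c_S(u)=1-\frac{2\gamma}{\|u\|^2}\sum_{j\notin S}\frac{u_j^2}{H_j^2}.\tag{1}$$
Monopole scattering is called *dominant* if $|\beta|<|\alpha|$, that is, $\gamma<1/2$. The polystyrene particles of [2] have $\gamma\approx0.09$.

Let $f_u=-\nabla_yU_u/(2\pi)$. As in [1], inertia and interactions are neglected. Under a mixture with weights $w_u\ge0$,
$$\dot x_i=A_i\operatorname{diag}(H_j^{-2})\sum_uw_uf_u(x_i),\qquad i\in\mathrm I_n,$$
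where $A_i\ne0$ depends on the particle radius. For $d=1$, we have $f_u(y)=u\sin(2\pi uy)$, which is the model of [1].

### B. Local controllability

Let $F=F(x_1,\dots,x_n)$ be the matrix with $dn$ rows whose column $F_u$ stacks the vectors $f_u(x_i)$, for each available mode $u$. Following [1], the state is *locally controllable* if $0\in\operatorname{int}\operatorname{co}\{F_u\}$. Equivalently, the nonnegative combinations of the columns fill $\mathbb R^{dn}$. The omitted row factors $A_iH_j^{-2}$ do not affect this property.

Let $N_*$ be the least $N$ for which the state is locally controllable under the $N$ lowest modes. For uniform positions in the whole chamber, $R(n,N)=\mathbb P(N_*\le N)$. We use a standard criterion [8].

**Lemma 1.** (a) If $Fw=0$ for some $w\ge0$, and the columns with $w_u>0$ span $\mathbb R^{dn}$, then the state is locally controllable.

(b) If the state is locally controllable, then $\ker F$ contains a strictly positive vector, and no $\lambda\ne0$ satisfies $\lambda^\top F\ge0$. In particular, $N_*\ge dn+1$.

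*Proof.* For (a), represent a vector by the spanning columns and add a large multiple of $w$. For (b), write $-F\mathbf 1=Fv$ with $v\ge0$, so that $\mathbf 1+v\in\ker F$. Moreover, the columns cannot lie in a half-space. ∎

In 1D, reflecting a particle only changes the sign of a row. We therefore use the angles $\theta_i=2\pi\min(x_i,1-x_i)$. For distinct $\theta_i\in(0,\pi)$, the matrix $(\sin k\theta_i)_{i,k\le n}$ is invertible, because $\sin k\theta/\sin\theta$ has degree $k-1$ in $\cos\theta$. Thus $N_*\le N$ whenever
$$\sum_{k=1}^Nw_k\sin k\theta_i=0\quad(i\in\mathrm I_n)\qquad\text{for some }w\ge0\text{ with }w_1,\dots,w_n>0.\tag{2}$$

## III. Local Controllability Away from the Walls

We first construct a nonnegative mixture that exerts an exponentially small force in the interior. We then show that cancelling this force exactly costs only a subexponential factor, so the weights stay nonnegative.

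### A. A balanced mixture

The cutoff below is the classical one obtained by repeated convolution [9, §1.3].

**Lemma 2.** Fix $\eta\in(0,1)$. For $K\ge2$ and $0<\delta<1/2$, there are weights $w_u\ge0$, vanishing for $\|u\|\ge K$ and at least $1$ for $\|u\|\le(1-\eta)K$, such that
$$\Big|\sum_uw_uf_u(y)\Big|\le CK^{d+3}e^{-c\delta K},\qquad y\in[\delta,1-\delta]^d.$$

*Proof.* Put $b=\lceil1/\delta\rceil$ and $M=\lfloor c_0\delta K\rfloor$. Choose $c_0$ so small that $\max|v_j|\le Mb$ implies $\|v\|\le\eta K/4$. With $D(t)=(2b+1)^{-1}\sum_{|k|\le b}e^{2\pi\mathrm ikt}$, define
$$X(\xi)=\sum_{u\in\mathbb Z^d}\chi_ue^{2\pi\mathrm iu\cdot\xi}=\prod_jD(\xi_j)^M\sum_{\substack{v\in\mathbb Z^d\\ \|v\|\le(1-\eta/2)K}}e^{2\pi\mathrm iv\cdot\xi}.$$
The coefficients $\chi_u\in[0,1]$ are even in each coordinate. They equal $1$ for $\|u\|\le(1-\eta)K$ and vanish for $\|u\|\ge K$.

Set $w_u=2^{\#\{j:u_j\ne0\}}\|u\|^2\chi_u$. Let $y_S$ be $y$ with its coordinates outside $S$ replaced by zero. By (1),
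$$\sum_uw_uU_u(y)=\sum_{S\ne\emptyset}\sum_{u\in\mathbb Z^d}\chi_u\|u\|^2c_S(u)e^{2\pi\mathrm iu\cdot y_S}.$$
Since $\|u\|^2c_S(u)$ is a quadratic form, the force is a fixed linear combination of third derivatives of $X$ at the points $y_S$. For $j\in S$ we have $|D(y_j)|\le1/4$. Each of these derivatives is therefore at most $CK^{d+3}4^{-M}$. ∎

### B. Inverting the force matrix

The conditioning of scalar Fourier matrices is studied in [10], [11], among others. Here we need a crude bound for the vector fields $f_u$, valid up to the critical number of particles. In this subsection, $F$ uses the set $\mathcal U_K$ of modes with $\|u\|\le K$, where $K$ is large. The points $y_1,y_2,\dots$ are independent and uniform in $[0,1]^d$.

The first step isolates one monomial of a determinant, in the spirit of Draisma's tropical method [12].

**Lemma 3.** For some $q=|\mathcal U_K|/d-O(K^{d-1})$, the matrix $F=F(y_1,\dots,y_q)$ satisfies $\mathbb E\log\det(FF^\top)\ge-Cq$.

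*Proof.* The sets $\{a+e_1,\dots,a+e_d\}$ with $\sum_jja_j\equiv0\pmod d$ partition $\mathbb Z^d$. Let $T_1,\dots,T_q$ be those contained in $\mathcal U_K$ whose base points $a^1,\dots,a^q$ have positive entries. They cover all but $O(K^{d-1})$ modes. Let $\Delta$ be the minor of $F$ on $\bigcup T_i$. By the Cauchy–Binet formula, $\det(FF^\top)\ge\Delta^2$.

Regard $\Delta$ as a Laurent polynomial in $z_{ij}=e^{2\pi\mathrm iy_{ij}}$. For the chosen modes, the unique term of highest total degree in $f_u(y_i)$ is $-\mathrm i2^{-d}u\,z_i^u$. By Laplace expansion, the part of $\Delta$ of highest possible total degree is
$$(-\mathrm i2^{-d})^{dq}\sum_{(P_i)}\pm\prod_i\det(u)_{u\in P_i}\;z_i^{\sum_{u\in P_i}u},\tag{3}$$
where $(P_i)$ ranges over the ordered partitions of $\bigcup T_i$ into sets of size $d$.

The quadratic polynomial
$$\psi(v)=\sum_jv_j(v_j-1)+\Big(\sum_jv_j-1\Big)^2$$
is nonnegative on $\mathbb Z^d$ and vanishes there only at $e_1,\dots,e_d$. The quantity $\sum_i\sum_{u\in P_i}\psi(u-a^i)$ is an affine function of the exponent in (3), since its terms quadratic in $u$ do not depend on the partition. It vanishes only for $(P_i)=(T_i)$.

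Hence the exponent of $(T_i)$ comes from no other partition. Its coefficient has modulus at least $2^{-d^2q}$, because $|\det(u)_{u\in T_i}|=1+|a^i|_1$. It is a vertex of the Newton polytope of (3), and therefore of that of $\Delta$.

Finally, the mean of $\log|\Delta|$ over the torus is at least the logarithm of the modulus of any vertex coefficient. To see this, choose an integer vector $k$ exposing the vertex, substitute $z_{ij}t^{k_{ij}}$ for $z_{ij}$, and apply Jensen's formula on $|t|=1$. ∎

The next lemma turns a mean bound into a tail bound, an idea used for subharmonic functions in [13]. We need Cartan's estimate [14, Lecture 11]. If $\phi$ is analytic on $|s|\le2e$, with $\phi(0)=1$ and $|\phi|\le e^A$, then $\{s\in[0,1]:|\phi(s)|<e^{-t}\}$ has length at most $Ce^{-t/A}$. Put
$$T=K^{d/(d+1)}\log^4K.$$

**Lemma 4.** Let $g$ be a $1$-periodic trigonometric polynomial of degree at most $2dK$ in each of $d$ variables. Suppose $0\le g\le1$ and $\int\log(1/g)\le\log^2K$. Then $\{g<e^{-T}\}$ has measure at most $Ce^{-c\log^2K}$ in $[0,1]^d$.

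*Proof.* Divide $[0,1]^d$ into cubes of side $h=1/\lceil K^{1/(d+1)}\rceil$, and let $A=CK^{d/(d+1)}\log^2K$. Every cube contains a point $y_0$ with $g(y_0)\ge e^{-A}$.

For a unit vector $v$, put $\phi(s)=g(y_0+sh\sqrt d\,v)/g(y_0)$. The Fourier coefficients of $g$ are bounded by $1$, so $|\phi|\le CK^de^{CKh+A}\le e^{2A}$ on $|s|\le2e$. By Cartan's estimate, $|\phi|<e^{A-T}$ on a subset of $[0,1]$ of length at most $Ce^{-T/(2A)}$.

In polar coordinates, the part of the cube where $g<e^{-T}$ thus has measure at most $Ch^de^{-T/(2A)}$. Sum over the cubes. ∎

We combine these lemmas with the usual reduction of singular values to distances between rows and subspaces [15].

**Lemma 5.** Fix $\eta>0$ and let $dm\le(1-\eta)|\mathcal U_K|$. With probability $1-O(1/\log K)$, the matrix $F=F(y_1,\dots,y_m)$ satisfies
$$|F^\top\lambda|\ge m^{-1/2}e^{-T/2}|\lambda|\qquad\text{for all }\lambda\in\mathbb R^{dm}.$$

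*Proof.* Let $B=CK^{1+d/2}\ge1$ bound the norm of every one-particle matrix $F(y)$. For a subspace $V\subseteq\mathbb R^{\mathcal U_K}$ with orthogonal projection $\Pi_V$, define
$$g_V(y)=\det\big(B^{-2}F(y)\Pi_VF(y)^\top\big)\in[0,1],\qquad\ell(V)=\int\log(1/g_V).$$
Shrinking $V$ cannot decrease $\ell(V)$.

Let $V_j=\ker F(y_1,\dots,y_j)$, with $V_0$ the whole space. By Schur complements, the determinant in Lemma 3 equals $B^{2dq}\prod_{j<q}g_{V_j}(y_{j+1})$. Taking logarithms and expectations gives
$$(q-m)\,\mathbb E\ell(V_m)\le\sum_{j<q}\mathbb E\ell(V_j)\le Cq\log K.$$
Since $q-m\ge cq$, we have $\ell(V_m)\le\log^2K$ with probability $1-O(1/\log K)$.

Let $V^i$ be the kernel for the first $m$ points with $y_i$ omitted. It contains $V_m$ and is independent of $y_i$. Lemma 4 gives
$$\mathbb P\big(\ell(V^i)\le\log^2K,\ g_{V^i}(y_i)<e^{-T}\big)\le Ce^{-c\log^2K}.$$
Thus, with probability $1-O(1/\log K)$, we have $g_{V^i}(y_i)\ge e^{-T}$ for all $i\le m$.

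The matrix defining $g_V$ has its eigenvalues in $[0,1]$, so each of them is at least $g_V$. For $\lambda=(\lambda_1,\dots,\lambda_m)$ and every $i$, it follows that
$$|F^\top\lambda|\ge|\Pi_{V^i}F^\top\lambda|=|\Pi_{V^i}F(y_i)^\top\lambda_i|\ge e^{-T/2}|\lambda_i|.\qquad∎$$

### C. The threshold in every dimension

**Theorem 1.** Fix $d\ge1$, $\varepsilon>0$ and $0<\kappa<1/(d(d+1))$. Let the positions be independent, with a common density that is bounded by $\mu$ and supported in $[\delta,1-\delta]^d$, where $\delta\ge n^{-\kappa}$. The density and $\mu$ may depend on $n$. Then, with high probability,
$$dn+1\le N_*\le(1+\varepsilon)\mu dn.$$
In particular, for uniform positions in $[\delta,1-\delta]^d$ with $n^{-\kappa}\le\delta\to0$, we have $N_*/(dn)\to1$ in probability.

*Proof.* Let $N=\lfloor(1+\varepsilon)\mu dn\rfloor$, let $K$ be the norm of the $N$th mode, and put $m=\lceil(1+\varepsilon/2)\mu n\rceil$. For a small fixed $\eta$ and large $n$, we have $dm\le(1-\eta)|\mathcal U_{(1-\eta)K}|$.

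Generate the positions by rejection sampling from $y_1,y_2,\dots$, with acceptance rate $1/\mu$. By Chebyshev's inequality, all $n$ positions are among the first $m$ points with high probability. Deleting rows preserves the inequality of Lemma 5. It therefore holds, with high probability, for the columns of $F(x_1,\dots,x_n)$ in $\mathcal U_{(1-\eta)K}$.

Take $w$ from Lemma 2. There is then a vector $v$, supported in $\mathcal U_{(1-\eta)K}$, with
$$Fv=-Fw,\qquad|v|\le K^Ce^{T/2-c\delta K}.$$
Now $\delta K\ge cK^{1-d\kappa}$ and $1-d\kappa>d/(d+1)$, so this bound tends to zero. Hence $w+v$ is nonnegative, and it is positive on $\mathcal U_{(1-\eta)K}$. Lemma 1 applies. ∎

### D. Exactly $n+1$ modes in one dimension

For $N=n+1$, the only candidate in (2), up to a factor, is
$$\sin\theta\prod_{i=1}^n(2\cos\theta-2\cos\theta_i)=\sum_{k=1}^{n+1}w_k\sin k\theta.\tag{4}$$
Here $w_{n+1}=1$. By Lemma 1, $N_*=n+1$ if and only if all these coefficients are positive.

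The saddle-point method is a known route to positivity of coefficients; see [16] and its references. In the next lemma, the zeros are prescribed and the zero-free arc may shrink.

**Lemma 6.** Let $a=a_n\le\pi/2$ and $L=na\ge\sqrt n$. Suppose that $\theta_1,\dots,\theta_n\in(a,\pi)$ satisfy
$$\sup_{a\le t\le\pi}\Big|\#\{i:\theta_i\le t\}-n\frac{t-a}{\pi-a}\Big|=o(L).$$
Then all coefficients in (4) are positive for large $n$.

*Proof.* Integration by parts gives $\sum_i\theta_i^{-j}\le CLa^{-j}$ for $j=2,3,4$. For $h\in C^1[0,\pi]$ of mean zero, it also gives
$$\Big|\sum_ih(\theta_i)+\frac n{\pi-a}\int_0^ah\Big|\le o(L)\int_a^\pi|h'|.\tag{5}$$
For $\zeta=y+\mathrm i\theta$, define
$$\lambda(\zeta,t)=\log(1-e^{-\zeta+\mathrm it})+\log(1-e^{-\zeta-\mathrm it}),\qquad G(\zeta)=n\zeta+\sum_i\lambda(\zeta,\theta_i).$$
Then $e^G=\prod_i(2\cosh\zeta-2\cos\theta_i)$. The function $G$ is analytic for $y>0$ and in the strip $|\theta|<a$. In that strip it is even, and real on both axes. For $y>0$, the function $\lambda(\zeta,\cdot)$ has mean zero.

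For $y\ge0$, put
$$r=e^{-y},\qquad\bar y=\min(y,1),\qquad s=\min(a+y,1),\qquad V=Lr.$$
We repeatedly use the elementary bound
$$\big|\partial_\zeta^j\log(1-e^{-\zeta})\big|\le C_jr\big(\bar y+\operatorname{dist}(\theta,2\pi\mathbb Z)\big)^{-j},\qquad j\ge1.\tag{6}$$

*Step 1: derivatives.* For $0\le y\le a$, $|\theta|\le a/2$ and $j=2,3,4$, (6) gives $|G^{(j)}|\le C\sum\theta_i^{-j}\le CLa^{-j}$. For $y\ge a$, apply (5) and (6) to $h=\partial_\zeta^j\lambda$, using $s\le2\bar y$. Together,
$$|G^{(j)}(y+\mathrm i\theta)|\le CVs^{-j}\qquad(j=2,3,4,\ |\theta|\le s/4).\tag{7}$$
The second argument also gives $|G'(y)-n|\le CV$ for $y\ge2$.

*Step 2: decay.* We claim that, for $y>0$ and $|\theta|\le\pi$,
$$\operatorname{Re}G(y+\mathrm i\theta)-G(y)\le-cV\log(1+\theta^2/s^2).\tag{8}$$
Take $\theta\ge0$. The left side is $\sum h(\theta_i)$, where
$$h(t)=g(t-\theta)+g(t+\theta)-2g(t),\qquad g(t)=\tfrac12\log(\cosh y-\cos t).$$
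Using $\log X\ge1-1/X$, we obtain
$$\partial_\theta\int_0^ah=g(\theta+a)-g(\theta-a)\ge\frac{\sin\theta\sin a}{\cosh y-\cos(\theta+a)}\ge\frac{car\sin\theta}{s^2+\theta^2}.$$
Hence $\int_0^ah\ge car\log(1+\theta^2/s^2)$.

It remains to bound the error in (5). If $\theta\le s/2$, then (6) gives $|h'(t)|\le Cr\theta^2(\bar y+t)^{-3}$ for $t\ge a$. So $\int_a^\pi|h'|\le Cr\theta^2/s^2$.

If $\theta>s/2$, the same pointwise bound holds for $t\ge2\theta$. For $t<2\theta$, we bound the three terms of $h'$ separately. This gives $\int_a^\pi|h'|\le Cr\log(2+\theta/\bar y)$.

Fix $\eta\in(0,1)$. For large $n$, these estimates prove (8) whenever $\theta\le s/2$ or $y\ge\eta a$, with $c$ independent of $\eta$. In the remaining case, compare $y$ with $\eta a$. The quantity $\operatorname{Re}G(y+\mathrm i\theta)$ increases with $y$, because
$$|\cosh(y+\mathrm i\theta)-\cos t|^2=(\cosh y-\cos(\theta-t))(\cosh y-\cos(\theta+t)).$$
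Also $G(\eta a)-G(0)\le C\eta^2a^2\sum\theta_i^{-2}\le C\eta^2L$. Since $\theta>s/2$, a small fixed $\eta$ makes this loss less than half of the decay at $\eta a$. This proves (8).

In particular, letting $\theta\to0$ and using (7) gives $G''(y)\asymp V/s^2$. Thus $G'$ increases from $0$ to $n$ on $[0,\infty)$.

*Step 3: the highest coefficients.* If the lemma fails, then $w_k\le0$ along a subsequence on which $j=n+1-k$ is either constant or tends to infinity. By (4),
$$\sinh\zeta\;e^{G(\zeta)}=\sum_kw_k\sinh k\zeta.\tag{9}$$
With $z=e^{-\zeta}$, this shows that $w_{n+1-j}$ is the coefficient of $z^j$ in
$$(1-z^2)\exp\Big(\sum_{l\ge1}b_lz^l/l\Big),\qquad b_l=-2\sum_i\cos l\theta_i.$$
By (5), $b_1\ge cL$ and $|b_l|\le C_lL$. For constant $j$, the coefficient is $b_1^j/j!+O(L^{j-1})>0$.

*Step 4: the other coefficients.* Suppose $j\to\infty$. Choose $y>0$ with $G'(y)=k$, and put $\sigma^2=G''(y)$. Then $V\to\infty$, since $V\ge cL$ for $y\le2$ and $V\ge c(n-k)$ otherwise. By (9), $w_k$ is a positive multiple of
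$$\sigma\int_{-\pi}^{\pi}\cos\theta\,\operatorname{Re}\varphi\,d\theta-\sigma\coth y\int_{-\pi}^{\pi}\sin\theta\,\operatorname{Im}\varphi\,d\theta,\tag{10}$$
where $\varphi(\theta)=\exp(G(y+\mathrm i\theta)-G(y)-\mathrm ik\theta)$.

By (7), $\varphi(v/\sigma)\to e^{-v^2/2}$ for each $v$. By (8), $|\varphi(v/\sigma)|\le C(1+v^2)^{-3}$ for large $V$ and $|v|\le\pi\sigma$. The first term of (10) therefore tends to $\sqrt{2\pi}$.

If $y\ge a$, then $\coth y\le C/s$, and the second term is $O(V^{-1/2})$.

If $y<a$, we use that $G'''$ is purely imaginary on the imaginary axis. Step 1 gives $|\operatorname{Re}G'''|\le CyV/s^4$ for $|\theta|\le s/4$. By Taylor's formula, $|\operatorname{Im}\varphi|\le CyVs^{-4}|\theta|^3|\varphi|$ there. This range contributes $O(1/V)$ to the second term.

The remaining range contributes at most $C\sigma y^{-1}e^{-c\sqrt n}$. This tends to zero, since $\sigma\le Cn$ and $1\le G'(y)\le CyL/a^2\le Cyn^2$.

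Thus (10) is eventually positive, a contradiction. ∎

**Theorem 2.** Let $d=1$, and let the positions be independent and uniform in $[\delta,1-\delta]$, where $0\le\delta=\delta_n<1/2$. Then
$$\mathbb P(N_*=n+1)\to1\quad\Longleftrightarrow\quad\delta\sqrt n\to\infty.$$

*Proof.* The angles are uniform in $[a,\pi]$, with $a=2\pi\delta$. Suppose $a\sqrt n\to\infty$. If $a\ge\pi/2$, then all $\cos\theta_i$ are negative. Positivity in (4) follows by induction from $2\cos\theta\sin k\theta=\sin(k+1)\theta+\sin(k-1)\theta$. If $a<\pi/2$, the supremum in Lemma 6 is of order $\sqrt n=o(L)$ in probability, and the lemma applies.

Conversely, suppose $a\sqrt n$ is bounded along a subsequence. The coefficient $w_n=-2\sum\cos\theta_i$ then has mean $O(\sqrt n)$ and variance $(2+o(1))n$. By the central limit theorem, it is negative with probability bounded away from zero. ∎

**Remark 1.** For $n+1$ independent uniform directions in $\mathbb R^n$, Wendel's theorem gives probability $2^{-n}$ for the same property.

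## IV. Local Controllability in the Whole Chamber

From now on, the positions are independent and uniform in $[0,1]^d$.

### A. Correcting a mixture in one dimension

Let $d=1$ and $t_i=N\theta_i$. Fix $\eta\in(0,1/2)$ and assume $n\le(1-2\eta)N$.

A *profile* is a real radial function $\chi$ on $\mathbb R^3$, supported in the open unit ball, whose derivatives of order $j$ are bounded by $C_\chi^{j+1}(j!)^{5/4}$. Nonnegative bumps with these bounds exist at every scale [9, §1.3]. Write $\chi(r)$ for the value at radius $r$. Up to a constant factor, the Fourier transform of $\chi$ is
$$\hat\chi(t)=\int_0^1\chi(r)\frac{\sin tr}{tr}\,r^2dr.$$
Define
$$W_\chi(\theta)=\sum_{k=1}^Nk\chi(k/N)\sin k\theta,\qquad b_\chi(t)=\frac{W_\chi(t/N)}{N^3\sin(t/N)}.$$
Then $b_\chi\to\hat\chi$ locally uniformly on $(0,\infty)$ as $N\to\infty$, and
$$|b_\chi(t)|\le C_\chi e^{-c_\chi t^{4/5}},\qquad0<t<\pi N.\tag{11}$$
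Indeed, Poisson summation bounds $N^{-2}W_\chi(t/N)$ and $N^{-3}W_\chi'(t/N)$ in this way. Then (11) follows from $W_\chi(0)=W_\chi(\pi)=0$.

Fix a profile $\chi_0\ge0$ that equals $1$ on $[0,1-\eta]$. The next lemma multiplies a Lagrange polynomial by a rapidly decaying factor. This is a standard device in the theory of exponential systems; see [17] for related results on random frequencies.

**Lemma 7.** There are random variables $Y_i\ge0$ with the following properties.

(a) For every $b\in\mathbb R^n$, some polynomial $\sum_{k\le(1-\eta)N}v_k\sin k\theta$ takes the values $N^3b_i\sin\theta_i$ at the points $\theta_i$, and satisfies $|v_k|\le k\sum_iY_i|b_i|$.

(b) For $L\ge0$, the sum $Z_L=\sum_{t_i\ge L}Y_ie^{-t_i^{3/4}}$ satisfies $\mathbb E\log(1+Z_L)\le\omega(L)\,n/N$. The function $\omega$ is finite, does not depend on $n$ or $N$, and tends to zero at infinity.

*Proof.* Let $\Phi$ be the square of $\sum_k\chi_0(2|k|/(\eta N))e^{\mathrm ik\theta}$, normalized by $\Phi(0)=1$. It has degree at most $\eta N$, and $0\le\Phi(\theta)\le Ce^{-|N\theta|^{3/4}}$ on $[-\pi,\pi]$. Use the interpolant
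$$N^3\sin\theta\sum_ib_i\Lambda_i(\theta)\frac{\Phi(\theta-\theta_i)+\Phi(\theta+\theta_i)}{1+\Phi(2\theta_i)},\qquad\Lambda_i(\theta)=\prod_{j\ne i}\frac{\cos\theta-\cos\theta_j}{\cos\theta_i-\cos\theta_j}.$$
Compute its coefficients by the discrete sine transform on the points $\pi m/N$, and use $|\sin t|\le|t|$. This proves (a) with
$$Y_i=C\sum_{m=1}^{N-1}m^2e^{-|\pi m-t_i|^{3/4}}|\Lambda_i(\pi m/N)|.$$

Condition on $\theta_i$, and let $\xi$ be the logarithm of the modulus of one factor of $\Lambda_i(\theta)$. It has mean zero, since $\int_0^\pi\log|\cos\theta-\cos t|\,dt$ does not depend on $\theta$. Factoring the differences of cosines into sines gives
$$\mathbb P(|\xi|>v)\le\frac{C|\theta-\theta_i|}{e^{v/2}-1}.$$
Hence $\mathbb E\,\xi^2e^{|\xi|/4}\le C|\theta-\theta_i|$. By independence,
$$\mathbb E\big(|\Lambda_i(\theta)|^p\mid\theta_i\big)\le\exp(Cp^2n|\theta-\theta_i|),\qquad0<p\le1/4.$$

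Put $X=t_i+\pi m$. The term $(i,m)$ of $Z_L$ is at most $z=CX^2e^{-(X/2)^{3/4}}|\Lambda_i(\pi m/N)|$. Take $p=1/(4\sqrt X)$ and use $\log(1+z)\le z^p/p$. The conditional expectation of $\log(1+z)$ is then at most $Ce^{-cX^{1/4}}$.

Finally, $\log(1+z)$ is subadditive and $t_i$ has density $1/(\pi N)$. Thus (b) holds with
$$\omega(L)=C\sum_{m\ge1}\int_L^\infty e^{-c(t+\pi m)^{1/4}}dt.\qquad∎$$

Subtracting the interpolant from $W_\chi$ and applying (2), we obtain the criterion
$$\chi\ge\chi_0\ \text{ and }\ \sum_iY_i|b_\chi(t_i)|<1\quad\Longrightarrow\quad N_*\le N.\tag{12}$$

### B. The one-dimensional scaling law

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of unit rate on $(0,\infty)$. Let $\tau$ be the least $\sigma\ge1$ for which some probability measure $\nu$ on $[0,\sigma]$ satisfies
$$\int\frac{\sin(\pi\Gamma_ir)}{\pi\Gamma_ir}\,d\nu(r)=0\qquad\text{for all }i.$$
Put $\tau=\infty$ if there is no such $\sigma$. Otherwise the minimum exists by weak compactness.

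**Theorem 3.** Let $d=1$, with independent uniform positions in the whole channel.

(a) $R(n,N)=1-(1+o(1))\,n/N$ as $n/N\to0$, uniformly in $n\ge1$.

(b) $N_*/n\to\tau$ in distribution as $n\to\infty$.

(c) $\mathbb P(\tau>s)\sim1/s$ as $s\to\infty$, and $\mathbb P(\tau\le s)>0$ for every $s>1$.

*Proof.* Choose $C_0$ with $|b_{\chi_0}(t)|\le C_0e^{-t^{3/4}}$.

(a) As observed in [2], a particle with $t_i\le\pi$ is never pushed toward its nearest wall. Hence $R\le(1-1/N)^n$.

For the opposite bound, take $\eta=1/4$, put $\rho=n/N$, and fix $\varepsilon>0$ and $L'>L>(1+\varepsilon)\pi$. Outside an event of probability at most $(1+\varepsilon)\rho+(L'\rho)^2$, all $t_i$ exceed $(1+\varepsilon)\pi$ and at most one is below $L'$. If none is below $L$, then (12) applies to $\chi_0$ unless $C_0Z_L\ge1$.

Otherwise, one point $t$ lies in $[(1+\varepsilon)\pi,L]$. Since $\sin(tr)$ takes both signs for $0<r<1$, there are nonnegative profiles $\chi_\pm$ with $\pm\hat\chi_\pm(t)>0$. By compactness, finitely many such profiles serve for all these $t$, with a uniform margin. For large $N$, adding a bounded multiple of one of them to $\chi_0$ gives $\chi\ge\chi_0$ with $b_\chi(t)=0$. So (12) applies unless $C_{L,\varepsilon}Z_{L'}\ge1$.

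By Lemma 7 and Markov's inequality,
$$\frac{1-R}\rho\le1+\varepsilon+L'^2\rho+C\omega(L)+C'_{L,\varepsilon}\,\omega(L').$$
Let $\rho\to0$, $L'\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order.

(b) Fix $s>1$, let $N=\lfloor sn\rfloor$, and take $\eta$ small. We show that
$$\mathbb P(\tau<s)\le\liminf R(n,N)\le\limsup R(n,N)\le\mathbb P(\tau\le s).\tag{13}$$
Realize the ordered points as $t_i=\pi N\Gamma_i/\Gamma_{n+1}$. Almost surely, $t_i\to\xi_i:=\pi s\Gamma_i$ for every $i$. Put $\Xi=\{\xi_i\}$.

*Upper bound.* Suppose $N_*\le N$ for infinitely many $n$. For these $n$, take weights as in (2) and normalize $\sum_kkw_k\delta_{k/N}$ to a probability measure. It annihilates every function $\sin(t_ir)/(t_ir)$. A weak limit point is a probability measure on $[0,1]$ that annihilates every $\sin(\xi_ir)/(\xi_ir)$. Thus $\tau\le s$, and Fatou's lemma gives the upper bound.

*Lower bound.* For a finite union $S$ of compact rational intervals, let $\mathcal N(S,\Xi)$ be the space of real radial $L^2$ functions on $\mathbb R^3$, supported at radii in $S$, whose transforms vanish on $\Xi$. If this space is nonzero, the common zeros of its transforms are discrete, since the transforms are entire.

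Mecke's formula [18, Theorem 4.1] states that
$$\mathbb E\sum_{\xi\in\Xi}h(\xi,\Xi\setminus\{\xi\})=\frac1{\pi s}\int_0^\infty\mathbb E\,h(t,\Xi)\,dt,\qquad h\ge0.$$
Consequently, almost surely, for all $S$ and $i$: if $\mathcal N(S,\Xi\setminus\{\xi_i\})$ is nonzero, it contains a function whose transform does not vanish at $\xi_i$.

Suppose now that $\tau<s$. Then some rotation-invariant probability measure $\nu$, supported in the open unit ball, has a transform vanishing on $\Xi$. Convolving it with a small radial bump gives a profile $\chi_1\ge0$ that is positive on a neighborhood of $\operatorname{supp}\nu$ and has $\hat\chi_1=0$ on $\Xi$.

Choose $S$ so that the points with radii in $S$ form a neighborhood of $\operatorname{supp}\nu$ inside $\{\chi_1>0\}$. Convolution of $\nu$ with a smaller bump shows that $\mathcal N(S,\Xi)\ne0$. Mollifying and normalizing the functions supplied by Mecke's formula, we obtain profiles $\psi_i$, compactly supported in $\{\chi_1>0\}$, with $\hat\psi_i(\xi_j)=\delta_{ij}$.

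For fixed $L$ and sufficiently large $M$,
$$\chi=\chi_0-\sum_{\xi_i<L}\hat\chi_0(\xi_i)\psi_i+M\chi_1\ge\chi_0.$$
The errors $e_i=b_\chi(t_i)-b_{\chi_0}(t_i)\mathbf 1_{t_i\ge L}$ tend to zero for each $i$. By (11), also $\max_i|e_i|e^{t_i^{3/4}}\to0$. Hence
$$\sum_iY_i|b_\chi(t_i)|\le C_0Z_L+o(1)Z_0.$$
By (12), for every fixed $A$, the event
$$\{\tau<s,\ C_0Z_L\le1/2,\ Z_0\le A,\ N_*>N\}$$
almost surely occurs for only finitely many $n$. Its probability therefore tends to zero. By Lemma 7, the two conditions on $Z_L$ and $Z_0$ fail with uniformly small probability when $L$ and $A$ are large. This proves (13).

Part (a) and (13) give $\mathbb P(\tau>s)\sim1/s$, so $\tau$ is almost surely finite. Together with $N_*>n$, this proves (b).

(c) It remains to prove positivity. Apply Lemma 7 to $b_i=b_{\chi_0}(t_i)\mathbf 1_{t_i\ge L}$, with $L$ large. With probability at least $1/2$, we obtain a nonzero sine polynomial of degree at most $N$, with nonnegative coefficients, that vanishes at all $\theta_i$ with $t_i\ge L$.

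By the argument for the upper bound, with probability at least $1/2$ the set $\Xi\cap(L,\infty)$ admits an annihilating probability measure on $[0,1]$. Independently, $\Xi\cap[0,L]$ is empty with positive probability. ∎

**Remark 2.** At continuity points $s$ of the law of $\tau$, part (b) says that $R(n,N)\to\mathbb P(\tau\le s)$ when $N/n\to s$. This is an asymptotic form of the constant-ratio rule of [2]. Part (a) shows that the heuristic $1-n/N$ is correct to first order. The heavy tail of $\tau$ accounts for the slow gain from additional modes reported in [1].

### C. Higher dimensions

**Theorem 4.** Let $d\ge2$, with independent uniform positions in the whole chamber. Then
$$R(n,N)\ge1-CnN^{-1/d}.$$
If monopole scattering is dominant, then also
$$R(n,N)\le N\exp(-cnN^{-1/d}).$$
In that case, for every sequence $M_n\to\infty$, we have $c(n/\log n)^d\le N_*\le M_nn^d$ with high probability.

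*Proof.* Let $K\asymp N^{1/d}$ be the norm of the $N$th mode.

*Upper bound.* Let $J$ be the set of particles with $1/(8K)\le x_{i1}\le1/(4K)$. Let $\lambda$ be the functional that adds their first velocity components. By (1),
$$\lambda^\top F_u=u_1\sum_{i\in J}\sin(2\pi u_1x_{i1})B_{iu},\qquad B_{iu}=\sum_{S\ni1}c_S(u)\prod_{j\in S\setminus\{1\}}\cos(2\pi u_jx_{ij}).$$
This vanishes if $u_1=0$. Otherwise the sines are positive and within a factor $2$ of one another.

Condition on all first coordinates. For each $u$, the variables $B_{iu}$ are independent and bounded, with mean at least $\min(1,1-2\gamma)>0$. By Hoeffding's inequality, $\lambda^\top F_u<0$ has probability at most $e^{-c|J|}$. Since $|J|$ is binomial with parameters $n$ and $1/(8K)$, Lemma 1 gives
$$R\le N\,\mathbb Ee^{-c|J|}\le Ne^{-c'n/K}.$$

*Lower bound.* We may assume that $K$ is large and $n\le K$. Fix a nonzero smooth function $\phi\ge0$, compactly supported in $\{v:v_j>0\text{ for all }j,\ \|v\|<1\}$. Put $w_u=\phi(u/K)$, and define an $N\times dn$ matrix by
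$$Q_{u,(i,j)}=w_u\sin(2\pi u_jx_{ij})\prod_{l\ne j}\cos(2\pi u_lx_{il}).$$
Every entry of $K^{-d-1}Fw$ and $K^{-d-1}FQ$ is a bounded linear combination of sums $K^{-d}\sum_u\Psi(u/K)e^{2\pi\mathrm iu\cdot\xi}$, where $\Psi(v)=\phi(v)v_jc_S(v)$. By Poisson summation, such a sum is bounded by
$$C\prod_l\big(1+K\operatorname{dist}(\xi_l,\mathbb Z)\big)^{-2}.\tag{14}$$

In an entry involving two different particles, $\xi$ is uniform modulo $\mathbb Z^d$. The mean of (14) is then $O(K^{-d})$.

In an entry involving only particle $i$, we have $\xi_l\in\{0,\pm x_{il},\pm2x_{il}\}$. The mean is $O(1/K)$ unless $\xi$ is identically zero. Terms with $\xi\equiv0$ do not occur in $Fw$. In $K^{-d-1}FQ$ they add up to a diagonal matrix $D$ with entries
$$2^{-d}K^{-d-1}\sum_uw_uu_j\ge c_1>0.$$

Thus the sum of the absolute values of all entries of $K^{-d-1}FQ-D$ and $K^{-d-1}Fw$ has mean at most $C(n/K+n^2/K^d)\le Cn/K$. By Markov's inequality, it is less than $c_1/4$ with probability at least $1-Cn/K$.

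On this event, $FQ$ is invertible, and the solution of $FQa=-Fw$ has $|a|_1<1$. The vector $w+Qa$ lies in $\ker F$. It is positive on the support of $w$ and zero elsewhere. The columns in that support span $\mathbb R^{dn}$, because $FQ$ is invertible. Lemma 1 applies.

The last assertion follows from the two bounds. ∎

**Remark 3.** For the lowest modes and dominant monopole scattering, $R(n,\lfloor sn\rfloor)\to0$ for every fixed $s$ when $d\ge2$. This does not contradict the two-dimensional estimates of $R$ in [2], which use few particles and randomly selected modes. It shows that the constant-ratio rule does not extend to the lowest modes of an ideal chamber.

## V. Conclusion

For randomly placed, non-interacting particles in an ideal rectangular chamber, the number of lowest modes needed for local controllability is governed by the walls. Clearing a suitable layer of vanishing volume brings this number down to $(1+o(1))dn$, and to exactly $n+1$ in one dimension. Without the layer, it is a random multiple of $n$ in one dimension, and $n^{d+o(1)}$ in higher dimensions when monopole scattering is dominant.

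These results concern the directions in which the system can move. They give no practical lower bound on its speed, and they use the exact mode shapes. For $d\ge2$, the smallest sufficient clearance in Theorem 1 and the logarithmic gap in Theorem 4 remain open.

## References

[1] D. Wu, G. Perticarari, and T. Baasch. Controllability analysis of multi-modal acoustic particle manipulation in one-dimensional standing waves. arXiv:2504.03296, 2025.

[2] G. Perticarari, D. Wu, and T. Baasch. The feasibility of acoustophoresis multimodal control. arXiv:2510.06116, 2025.

[3] Q. Zhou, V. Sariola, K. Latifi, and V. Liimatainen. Controlling the motion of multiple objects on a Chladni plate. *Nature Communications*, 7:12764, 2016.

[4] Z. Shaglwf, B. Hammarström, D. Shona Laila, M. Hill, and P. Glynne-Jones. Acoustofluidic particle steering. *J. Acoust. Soc. Am.*, 145:945–955, 2019.

[5] K. Yiannacou and V. Sariola. Acoustic manipulation of particles in microfluidic chips with an adaptive controller that models acoustic fields. *Advanced Intelligent Systems*, 5:2300058, 2023.

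[6] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

[7] H. Bruus. Acoustofluidics 7: The acoustic radiation force on small particles. *Lab on a Chip*, 12:1014–1021, 2012.

[8] C. Davis. Theory of positive linear dependence. *Amer. J. Math.*, 76, 1954.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184, 2012.

[11] S. Kunis and D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119, 2019.

[12] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212, 2008.

[13] J. Bourgain, M. Goldstein, and W. Schlag. Anderson localization for Schrödinger operators on $\mathbb Z$ with potentials given by the skew-shift. *Comm. Math. Phys.*, 220, 2001.

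[14] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[15] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

[16] W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.*, 40, 2015.

[17] K. Seip and A. M. Ulanovskii. The Beurling–Malliavin density of a random sequence. *Proc. Amer. Math. Soc.*, 125, 1997.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
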